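# Worst of $k$ Bootstraps: Efficiency and Robustness of RIFLE's Finite Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIFLE (Baharlouei et al., 2023) learns from incomplete data by guarding against errors in estimated second moments. Its classifier replaces the confidence region by $k$ bootstrap covariance matrices and minimizes the largest of their losses. We ask which estimator this produces and how large $k$ must be. For quadratic objectives, the result is asymptotically a bagged estimator that uses only $1+\mathrm{Poisson}(\kappa)$ of the replicates, with uniformly random weights. Here $\kappa$ is explicit and has order $d\sqrt{\log k/n}$ for $n$ samples and $d$ parameters. The law holds for both entrywise and row resampling, for $\log k$ up to nearly $n/d$. In Gaussian regression, the excess risk of least squares is multiplied by a factor whose limit law has mean $1+2(e^{-\kappa}-1+\kappa)/\kappa^2$. Efficiency therefore requires $\log k\gg n/d^2$. A second sharp threshold, $\log k=d^2/n$, decides whether the robust training loss bounds the test loss. RIFLE's smoothing parameter, introduced for computational reasons, can make the efficiency loss arbitrarily small.

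## 1 Introduction

When many entries of a dataset are missing, each second moment must be estimated from the rows in which both features appear. A model fitted to these estimates inherits their noise.

There are three natural responses. One can ignore the noise and use the plug-in model. One can optimize against a convex confidence region, as RIFLE does for regression. Or one can optimize against a finite list of bootstrap estimates, as RIFLE does for classification (Baharlouei et al., 2023, Problem (13) and Algorithm 3). The third option is the easiest to set up, and the experiments in that paper show accuracy improving with the length $k$ of the list. Its analysis there concerns computation only.

We ask: **what does the worst of $k$ bootstrap replicates estimate, and how many replicates does it need?**

Existing theory suggests that the method is harmless. Large deviations connect the bootstrap to a Kullback–Leibler (KL) ball (Bertsimas and Van Parys, 2022). In fixed dimension, optimizing over a ball of radius $O(1/n)$ preserves the asymptotic variance (Duchi et al., 2021). We show that the gap between the list and the ball can be as large as the whole sampling error, even when $k$ is nearly exponential in $n$. The gap depends on how many replicates determine the solution. Scenario optimization bounds this number by $d+1$ (Calafiore and Campi, 2005), and we find its limit law. Appendix A discusses related work.

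**Contributions:**

1. We determine the limit law of the number of active replicates and of their weights. It depends on the data through one computable number (Theorem 3).
2. We compute the additional estimation error. For polynomial $k$ and polynomially growing $d$, the method has no first-order advantage over the plug-in model, whatever the true parameter (Theorem 4).
3. For Gaussian regression, we locate the thresholds in $k$ for efficiency and for a valid bound on the test loss. We also show how to repair both failures (Theorem 5 and Section 4.3).

## 2 Robust Inference over a Finite Set of Moment Estimates

Let $\hat C\succ0$ be a $(d+1)\times(d+1)$ moment estimate, possibly including a ridge term. Let $C_1,\dots,C_k$ be independent bootstrap replicates of it, with $k\ge2$. For $\mu\neq0$ and $\delta\ge0$, consider

$$
U=\min_{\mu^Tv=1}\ \max_{p\ge0,\ \sum_i p_i=1}\ \sum_{i=1}^kp_i\,v^TC_iv-\delta\|p\|^2. \tag{1}
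$$

When $\delta=0$, this minimizes the worst replicate loss. The penalty has the form used in RIFLE's Problem (19) to speed up optimization.

Regression is the case in which $\hat C$ estimates the second moments of $(y,x)$ and $v=(1,-\theta)$. Robust linear discriminant analysis is also a special case.

**Lemma 1.** *In RIFLE's Problem (13), let the two classes have positive priors, fixed means $\mu_1\ne\mu_0$, and a common covariance ranging over positive definite $C_1,\dots,C_k$. Allow an intercept. Then every optimal weight vector is a nonzero multiple of the solution of (1) with $\mu=\mu_1-\mu_0$ and $\delta=0$.*

All proofs appear in Appendix B.

### 2.1 Coordinates and Assumptions

Let $v_0$ be the plug-in solution, which minimizes $v^T\hat Cv$ subject to $\mu^Tv=1$. Rescale $\mu$ so that $v_0^T\hat Cv_0=1$. Both $U$ and $\delta$ are measured in these units.

Choose $B$ whose columns span $\mu^\perp$ and satisfy $B^T\hat CB=I_d$, and write $v=v_0+Bu$. A replicate $C=\hat C+\Xi$ then has loss

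$$
L(u)=1+\|u\|^2+V+2g^Tu+u^TAu,
$$

where $V=v_0^T\Xi v_0$, $g=B^T\Xi v_0$ and $A=B^T\Xi B$. Define

$$
\sigma^2=\operatorname{Var}V,\qquad \tau=\mathbb E\|g\|^2,\qquad 
\kappa_n=\frac{2(\tau+\delta)\sqrt{2\log k}}{\sigma}. \tag{2}
$$

To first order, $\tau$ is the mean squared distance from the plug-in fit to the fit on one replicate.

Except in Sections 4.2 and 4.3, the data are fixed and probabilities refer to resampling. Limits are taken as $n\to\infty$. We write $a\lesssim b$ for $a\le n^{o(1)}b$, and $\Rightarrow$ for convergence in law.

**Assumption A.** The matrix $\Xi=\sum_j\Xi^{(j)}$ is a finite sum of independent, centered, symmetric matrices, each taking finitely many values. The corresponding summands of $V,g,A$ satisfy, uniformly in $j$,

$$
|V^{(j)}|\lesssim 1/n,\qquad \|g^{(j)}\|\lesssim\sqrt d/n,\qquad \|A^{(j)}\|\lesssim d/n .
$$

Moreover,

$$
1/n\lesssim\sigma^2\lesssim1/n,\qquad \tau\gtrsim d/n,\qquad \|\operatorname{Cov}g\|\lesssim1/n,\qquad \|\mathbb EA^2\|\lesssim d/n .
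$$

Throughout, we fix an arbitrarily small $\eta\in(0,1)$ and work in the range

$$
d\log k\le n^{1-\eta},\qquad \delta=O\big(\sigma/\sqrt{\log k}\big). \tag{3}
$$

### 2.2 Two Resampling Schemes

RIFLE's Algorithm 4 resamples each entry $(a,b)$ separately, using the $m_{ab}$ rows in which both variables are observed. We call this the *entrywise bootstrap*. The *row bootstrap* resamples $n$ complete rows.

**Lemma 2.** *Assumption A holds in each of the following cases.*

**(a)** *The entrywise bootstrap, with any missingness pattern, if for some constant $K$:*

- *the data are bounded by $K$ and every $m_{ab}\ge n/K$;*
- *each product of two variables has empirical variance at least $1/K$ on its observed rows;*
- *$K^{-1}I\preceq\hat C\preceq KI$.*

*In this case $\sigma^2=\Theta(1/n)$ and $\tau=\Theta(d/n)$.*

**(b)** *The row bootstrap for least squares, if the residuals $r_j$ (scaled to have mean square one) and the leverages $H_{jj}$ satisfy $\max_j r_j^2\lesssim1$, $\max_j H_{jj}\lesssim d/n$, and*

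$$
\sigma^2=\frac1n\Big(\frac1n\sum_jr_j^4-1\Big)\gtrsim\frac1n,\qquad \tau=\frac1n\sum_jr_j^2H_{jj}\gtrsim\frac dn .
$$

## 3 The Active Replicates

With probability tending to one, every $L_i$ is strongly convex. Let $(\hat u,\hat p)$ be any saddle point of (1), and let $u_i$ minimize $L_i$. We call replicate $i$ *active* if $\hat p_i>0$.

Cut $[0,1]$ at the points of a Poisson process of rate $\kappa$. Let $\Pi_\kappa$ list the lengths of the pieces in decreasing order. There are $1+\mathrm{Poisson}(\kappa)$ pieces. Given their number, the unsorted lengths are uniform on the simplex.

**Theorem 3.** *Suppose that Assumption A and (3) hold, that $\kappa_n\to\kappa<\infty$, and that either $k\to\infty$ or $\kappa=0$.*

**(a)** *The number of active replicates and their sorted weights converge jointly in law to those of $\Pi_\kappa$.*

**(b)** *The solution is a weighted average of the separate fits:*

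$$
\hat u=\sum_i\hat p_iu_i+o_P(\sqrt\tau).
$$

The weights arise from a tradeoff. The adversary prefers the replicate with the largest loss, and the leading losses are about $\sigma/\sqrt{2\log k}$ apart. But the learner can overfit a mixture $p$ and gain about $\tau\|p\|^2$, which pushes the adversary to spread its weight. Overfitting thus acts like an addition of $\tau$ to the smoothing parameter $\delta$.

Set $S_\kappa=\|\Pi_\kappa\|^2$ and $S_\infty=0$. The mean of $S_\kappa$ is the probability that two independent uniform points fall in the same piece:

$$
\mathbb ES_\kappa=2\int_0^1(1-s)e^{-\kappa s}\,ds=\frac{2(e^{-\kappa}-1+\kappa)}{\kappa^2}. \tag{4}
$$

This decreases from $1$ at $\kappa=0$ and is at most $2/\kappa$.

## 4 Performance Guarantees

### 4.1 Estimation Error in the Presence of Missing Values

Let $P$ be the law of the draws that make up one replicate. The continuous counterpart of (1) is

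$$
u^\circ=\arg\min_u\ \max_{Q:\ \mathrm{KL}(Q\|P)\le\log k}\ \mathbb E_QL(u). \tag{5}
$$

For the row bootstrap, this is robust optimization over the KL ball of radius $(\log k)/n$ around the empirical distribution. We measure the error of the finite list by

$$
M_n=\|\hat u-u^\circ\|^2/\tau .
$$

**Theorem 4.** *Suppose that Assumption A and (3) hold. In (a)–(c), let $d\ge n^\eta$.*

**(a)** *For every sequence $u^*$ that does not depend on the resampling,*

$$
\|\hat u-u^*\|^2=(1+o_P(1))\,\|u^\circ-u^*\|^2+\tau\,(M_n+o_P(1)).
$$

*If $\log k\le dn^{-\eta}$, the same holds with $u^\circ$ replaced by the plug-in solution $0$.*

**(b)** *If $\kappa_n\to\kappa\in[0,\infty]$ and either $k\to\infty$ or $\kappa=0$, then $M_n\Rightarrow S_\kappa$. If $k$ is bounded, then $M_n\ge1/k-o_P(1)$. Hence $M_n\to0$ in probability if and only if $k\to\infty$ and $\kappa_n\to\infty$.*

**(c)** *If $k\to\infty$, then $U=1+(1+o_P(1))\,\sigma\sqrt{2\log k}+o_P(\tau)$.*

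**(d)** *Let $d$ be fixed, $k\to\infty$ and $\kappa_n\to\kappa$. Suppose that $n\operatorname{Cov}(V,g)$ has a nonsingular limit, and let $\Gamma_\perp$ be the Schur complement of the $V$ entry in that limit. Then*

$$
\sqrt n(\hat u-u^\circ)\Rightarrow\sqrt{S_\kappa}\,Z,
$$

*where $Z\sim N(0,\Gamma_\perp)$ is independent of $S_\kappa$.*

Part (a) is a statement about test loss whenever $\hat C$ is consistent. Suppose $\|\Sigma^{-1/2}\hat C\Sigma^{-1/2}-I\|\to0$ for the true moment matrix $\Sigma$, and let $u^*$ be the population optimum. Then the excess risk of $u$ is $(1+o(1))\|u-u^*\|^2$.

Under Lemma 2(a), with $\delta=0$, the entrywise bootstrap therefore adds an excess risk of order $d/n$ unless $k\to\infty$ and $\log k\gg n/d^2$.

### 4.2 Sharp Thresholds for Linear Regression

For exact constants, take $n$ complete i.i.d. rows $(y,x)\sim N(0,\Sigma)$, with $\Sigma\succ0$, and use the row bootstrap. Probabilities now cover both the data and the resampling.

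Let $R(\theta)=\mathbb E(y-x^T\theta)^2$, with minimizer $\theta^*$. Let $\hat\theta_k$ be the solution of (1), and let $\hat s^2$ be the training mean squared error of the least squares fit $\hat\theta_{\rm LS}$. In the original units, the robust training loss is $\hat s^2U$.

**Theorem 5.** *Let $d\log k\le n^{1-\eta}$ and $\delta=O((n\log k)^{-1/2})$.*

**(a)** *If $d$ is fixed and $\delta=0$, then $\sqrt n(\hat\theta_k-\theta^*)$ is asymptotically centered normal, with twice the covariance of least squares.*

**(b)** *If $d\ge n^\eta$, $k\to\infty$ and $2(d+n\delta)\sqrt{\log k/n}\to\kappa\in[0,\infty]$, then*

$$
\frac{R(\hat\theta_k)-R(\theta^*)}{R(\hat\theta_{\rm LS})-R(\theta^*)}\Rightarrow1+S_\kappa . \tag{6}
$$

*For $d\ge n^\eta$ and bounded $k$, this ratio is at least $1+1/k-o_P(1)$.*

**(c)** *If $d\ge n^\eta$ and $k\to\infty$, then for every fixed $\epsilon>0$,*

$$
\mathbb P\big(R(\hat\theta_k)\le\hat s^2U\big)\to
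\begin{cases}1&\text{if }\log k\ge(1+\epsilon)\,d^2/n,\\ 0&\text{if }\log k\le(1-\epsilon)\,d^2/n.\end{cases}
$$

*Without either condition on $\log k$, we have $\mathbb P\big(R(\hat\theta_k)\le\hat s^2(U+3\tau)\big)\to1$.*

Call the method *efficient* if the ratio in (6) tends to one. Call it *valid* if the first probability in (c) tends to one.

**Corollary 6.** *Let $\delta=0$ and $d=\lceil n^\alpha\rceil$ with $0<\alpha<2/3$. Efficiency and validity together require*

$$
\log k\ge(1-o(1))\,n^{|1-2\alpha|}.
$$

*Within the range (3), both hold if $\log k\gg n^{|1-2\alpha|}$. In particular, polynomially many replicates suffice exactly when $\alpha=1/2$.*

For scale, at $n=10^4$, $d=10$ and $k=10^6$, the limit formula gives $\kappa\approx0.74$ and $1+\mathbb ES_\kappa\approx1.79$. It also shows that an improvement with $k$ need not come from robustness. In (6), a larger $k$ only removes noise that the resampling introduced.

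### 4.3 Tuning the Smoothing Parameter

For a fixed $\kappa_0>0$, choose

$$
\delta=\frac{\kappa_0\,\sigma}{2\sqrt{2\log k}} .
$$

Then $\kappa_n\ge\kappa_0$. By (4) and Theorem 4(b), every limit law of $M_n$ has mean at most $2/\kappa_0$, however slowly $k\to\infty$. By Theorem 4(c), the safety margin $U-1$ keeps the same expansion. In the Gaussian model, adding $3\tau$ to $U$ restores validity. Both $\sigma$ and $\tau$ can be computed from the data.

**Limitations and Future Directions:** The results are asymptotic and concern convergence in law. We report no experiments. Problem (1) covers regression and discriminant analysis with a common covariance and fixed means. It does not cover separate covariance lists for each class, uncertainty in the means, or general smooth losses. We do not treat $d\log k$ comparable to $n$ or larger.

**Conclusion:** Minimizing the worst of $k$ bootstrap losses amounts to bagging a random number of replicates, with a law governed by the single parameter (2). Without smoothing, efficiency in Gaussian regression needs $\log k\gg n/d^2$, and validity needs $\log k$ of at least about $d^2/n$. Suitable smoothing and an explicit correction remove the need for such long lists.

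## References

- S. Baharlouei, K. Ogudu, S. Suen and M. Razaviyayn. RIFLE: Imputation and robust inference from low order marginals. *TMLR*, 2023. arXiv:2109.00644.
- R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
- V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.*, 2005.
- D. Bertsimas and B. Van Parys. Bootstrap robust prescriptive analytics. *Math. Program.*, 2022.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- P. Bühlmann and N. Meinshausen. Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE*, 2016.
- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.
- M. Campi and S. Garatti. Wait-and-judge scenario optimization. *Math. Program.*, 2018.
- J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*, 2021.
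- N. El Karoui and E. Purdom. Can we trust the bootstrap in high-dimension? arXiv:1608.00696, 2016.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 2005.
- H. Lam and Z. Liu. Bootstrap in high dimension with low computation. arXiv:2210.10974, 2022.
- A. Rényi. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 1953.
- S. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
- D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.
- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 1996.
- R. Tibshirani and K. Knight. Model search by bootstrap "bumping". *J. Comput. Graph. Statist.*, 1999.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. A Review of Related Methods

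Bagging averages bootstrap fits (Breiman, 1996), and bumping selects the fit with the best training loss (Tibshirani and Knight, 1999). Magging estimates a maximin effect by a convex combination of groupwise fits (Bühlmann and Meinshausen, 2016). It resembles Theorem 3(b), but it targets heterogeneous groups, whereas our replicates are identically distributed.

Campi and Garatti (2018) use the observed number of support constraints to bound the probability that a new scenario violates the solution. Here a new scenario would be another replicate. Theorem 5(c) instead concerns the population loss, which is not exchangeable with the replicate losses.

Lam and Liu (2022) show that very few replicates can suffice for confidence intervals. El Karoui and Purdom (2016) show that the bootstrap distribution is inaccurate when $d/n$ has a positive limit. The effect studied here has a different cause, since it occurs even for fixed $d$.

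The proofs use the tilting method of Bahadur and Ranga Rao (1960) and the representation of exponential spacings due to Rényi (1953). The Poisson process of leading losses is the one in the random energy model (Ruelle, 1987), where the weights are exponential rather than a Euclidean projection. We know of no earlier limit law for Problem (1) of the kind given in Theorems 3–5.

## Appendix B. Proofs of Lemmas and Theorems

Write $\ell=\log k$ and $t=\sqrt{\ell/n}$. By (3) and Assumption A,

$$
t\sqrt d\le n^{-\eta/2},\qquad \tau\lesssim d/n\lesssim n^{-\eta}.
$$

We pass to subsequences freely. So we may assume that $k$ is constant or tends to infinity, and that $\kappa_n$ has a limit in $[0,\infty]$.

We use four standard facts about a sum $Z$ of independent centered terms, each of norm at most $b$. The constant $c$ is absolute.

**(F1)** If $Z$ is real with variance $w$, then $\log\mathbb Ee^{\theta Z}\le\theta^2w$ for $|\theta|\le1/b$. By the Gibbs variational inequality, $|\mathbb E_QZ|\le2\sqrt{w\ell}+b\ell$ whenever $\mathrm{KL}(Q\|P)\le\ell$.

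**(F2)** (Tropp, 2012.) If $Z$ is a symmetric $m\times m$ matrix, then

$$
\mathbb P(\|Z\|\ge x)\le2m\exp\Big(-\frac{x^2}{2\|\mathbb EZ^2\|+2bx/3}\Big).
$$

**(F3)** (Talagrand, 1996; Klein and Rio, 2005.) If $Z$ is a vector, then

$$
\mathbb P\big(\big|\|Z\|-\mathbb E\|Z\|\big|\ge x\big)\le c\exp\Big(-\frac{x^2}{c\,(\|\operatorname{Cov}Z\|+b\,\mathbb E\|Z\|+bx)}\Big).
$$

**(F4)** (Bentkus, 2005.) If $Z\in\mathbb R^m$ has identity covariance, then the probability of any convex set differs from its standard Gaussian probability by at most $cm^{5/4}b$.

By (F2), $P(\|A\|>n^{-\eta/4})\le2d\exp(-\ell n^{\eta/2-o(1)})$. A union bound gives, with probability tending to one,

$$
\max_{i\le k}\|A_i\|\le n^{-\eta/4}. \tag{7}
$$

We first prove four lemmas. The first recenters the problem at $u^\circ$. Put

$$
Y=V+2g^Tu^\circ+u^{\circ T}Au^\circ,\qquad G=u^\circ+g+Au^\circ,
$$

so that

$$
L(u^\circ+h)=1+\|u^\circ\|^2+f(h),\qquad f(h)=Y+2G^Th+h^T(I+A)h .
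$$

**Lemma 7.** *Problem (5) has a saddle point $(u^\circ,Q)$ with $\|u^\circ\|\lesssim t$ and*

$$
dQ/dP\propto e^{\beta Y},\qquad\beta=(1+o(1))\sqrt{2\ell}/\sigma .
$$

*Under $Q$ the summands remain independent. Those of $Y$ are $\lesssim1/n$ and those of $G$ are $\lesssim\sqrt d/n$. Furthermore,*

$$
\mathbb E_QG=0,\qquad \|\mathbb E_QA\|\lesssim n^{-\eta/2},\qquad \mathbb E_QY=(1+o(1))\sigma\sqrt{2\ell},
$$

$$
\operatorname{Var}_QY=(1+o(1))\sigma^2,\qquad \mathbb E_Q\|G\|^2=(1+o(1))\tau,\qquad\|\operatorname{Cov}_QG\|\lesssim1/n .
$$

*Proof.* Apply (F1) to $e^TAe$ and $e^Tg$ for unit vectors $e$. Uniformly over all $Q'$ in the KL ball,

$$
\|\mathbb E_{Q'}A\|\lesssim t\sqrt d+t^2d\lesssim n^{-\eta/2},\qquad \|\mathbb E_{Q'}g\|\lesssim t+t^2\sqrt d\lesssim t .
$$

Thus $\mathbb E_{Q'}L(u)$ is uniformly strongly convex in $u$. It is also affine in $Q'$, which ranges over a compact convex set. So a saddle point $(u^\circ,Q)$ exists. Optimality of $u^\circ$ gives $\mathbb E_QG=0$, that is, $u^\circ=-(I+\mathbb E_QA)^{-1}\mathbb E_Qg$. Hence $\|u^\circ\|\lesssim t$. The bounds on the summands follow because $t\sqrt d\le1$.

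Both $\mathbb E\|Au^\circ\|^2$ and $\mathbb E(g^Tu^\circ)^2$ are $\lesssim dt^2/n$. Therefore

$$
\mathbb E\big\|(Y,G-u^\circ)-(V,g)\big\|^2\lesssim n^{-1-\eta}. \tag{8}
$$

For $0\le\theta\le2\sqrt{2\ell}/\sigma$, let $P_\theta\propto e^{\theta Y}P$. This is a product measure. Since $\theta|Y^{(j)}|\lesssim t$, each factor has density $1+o(1)$ with respect to the original factor, uniformly in $j$ and $\theta$. The identity $\operatorname{Var}Z=\min_a\mathbb E(Z-a)^2$ then shows that *tilting changes the variance of any sum of functions of the individual summands by a factor $1+o(1)$*. Together with (8), this gives

$$
\mathbb E_{P_\theta}Y=\int_0^\theta\operatorname{Var}_{P_x}Y\,dx=(1+o(1))\theta\sigma^2,
$$

$$
\mathrm{KL}(P_\theta\|P)=\int_0^\theta x\operatorname{Var}_{P_x}Y\,dx=(1+o(1))\theta^2\sigma^2/2 .
$$

Choose $\beta$ with $\mathrm{KL}(P_\beta\|P)=\ell$. Since $Q$ lies in the ball and maximizes the mean of $Y$ there,

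$$
\mathrm{KL}(Q\|P_\beta)\le\beta(\mathbb E_{P_\beta}Y-\mathbb E_QY)\le0 .
$$

So $Q=P_\beta$. The remaining claims follow from (8) and the comparison of variances. ∎

Define

$$
s^2=\beta^2\operatorname{Var}_QY=(2+o(1))\ell,\qquad\omega=s\sqrt{2\pi},\qquad X=\beta(Y-\mathbb E_QY)+\log\omega .
$$

Note that $\omega=O(n^{(1-\eta)/2})$. Because $\mathrm{KL}(Q\|P)=\log k$, we have $dQ/dP=ke^X/\omega$. Thus every event $\mathcal E$ satisfies

$$
kP(\mathcal E)=\omega\,\mathbb E_Q\big[e^{-X}\mathbf 1_{\mathcal E}\big]. \tag{9}
$$

**Lemma 8.** *If $k\to\infty$, the points $X_1,\dots,X_k$ converge in law, on every half-line $(y,\infty)$, to a Poisson process with intensity $e^{-x}dx$. In the setting of Theorem 4(d), the marks $\sqrt nG_i$ converge jointly with them to i.i.d. $N(0,\Gamma_\perp)$ vectors independent of the points.*

*Proof.* By (9),

$$
kP(X>y)=\omega\int_y^\infty e^{-z}\,Q(y<X\le z)\,dz .
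$$

By (F4), replacing the $Q$-law of $X$ by $N(\log\omega,s^2)$ changes each probability by $\lesssim n^{-1/2}$. This error tends to zero even after multiplication by $\omega$.

The density of that normal law, multiplied by $\omega$, is $\exp(-(x-\log\omega)^2/2s^2)$. It is at most one and tends to one pointwise. Hence

$$
kP(X>y)\to\int_y^\infty e^{-z}(z-y)\,dz=e^{-y}.
$$

For fixed $d$, the proof of Lemma 7 shows that $n\operatorname{Cov}_Q(Y,G)$ has the same limit as $n\operatorname{Cov}(V,g)$. Repeat the computation with the additional event $\sqrt nG\in\mathcal R$, where $\mathcal R$ is a rectangle. Under the Gaussian approximation, the conditional law of $\sqrt nG$ given $X=x$ has mean $O(|x-\log\omega|/s)\to0$ and covariance tending to $\Gamma_\perp$. The limit is therefore $e^{-y}\,N(0,\Gamma_\perp)(\mathcal R)$.

For i.i.d. arrays, convergence of these mean measures implies Poisson convergence (Resnick, 1987, Proposition 3.21). ∎

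For fixed $y$, let $I_y=\{i:X_i>-y\}$ be the set of leading replicates.

**Lemma 9.** *With probability tending to one, $\max_{i\in I_y}\|G_i\|\lesssim\sqrt\tau$. If $d\ge n^{\eta/2}$, then for any nonrandom unit vectors $e=e_n$,*

$$
\max_{i,j\in I_y}\big|G_i^TG_j-\tau\mathbf 1_{i=j}\big|=o_P(\tau),\qquad\max_{i\in I_y}|e^TG_i|=o_P(\sqrt\tau).
$$

*Proof.* By (9), the expected number of $i\in I_y$ for which an event $\mathcal E$ occurs is at most $\omega e^yQ(\mathcal E)$. For pairs $i\ne j$, the bound is $\omega^2e^{2y}(Q\otimes Q)(\mathcal E)$. It therefore suffices to show that each bad event has probability $O(1/n)$ under $Q$ or $Q\otimes Q$.

For $\rho\ge2$, (F3) and Lemma 7 give $Q(\|G\|>\rho\sqrt\tau)\le c\exp(-\rho n^{-o(1)})$. A suitable $\rho=n^{o(1)}$ proves the first claim.

Now let $d\ge n^{\eta/2}$ and fix $\epsilon\in(0,1)$. By (F2) and (F3), the events

$$
|e^TG|>\epsilon\sqrt\tau\qquad\text{and}\qquad\big|\|G\|-\mathbb E_Q\|G\|\big|>\epsilon\sqrt\tau
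$$

have $Q$-probability at most $c\exp(-n^{-o(1)}\min(d,\sqrt n))$, uniformly in $e$. Integrating (F3) gives $\operatorname{Var}_Q\|G\|=o(\tau)$, so $\mathbb E_Q\|G\|=(1+o(1))\sqrt\tau$. This settles the norms and the projections on $e$.

For an independent copy $G'$, condition on $G'$ with $\|G'\|\le2\sqrt\tau$, and apply the projection bound in the direction of $G'$. ∎

The next lemma will show that the other replicates, although very numerous, stay inactive when the solution moves. Put

$$
W(h)=\beta(2G^Th+h^TAh).
$$

**Lemma 10.** *Let $\beta\tau=O(1)$ and fix $y$. Uniformly over nonrandom $h$ with $\|h\|\lesssim\sqrt\tau$,*

$$
kP\big(X\le-y,\ X+W(h)>-y+1\big)\to0 .
$$

*Proof.* We have $\beta\lesssim nt$, $\|h\|\lesssim\sqrt{d/n}$ and $\beta\|h\|^2\lesssim1$. Under $Q$, the variable $W=W(h)$ therefore has

- mean of absolute value $\lesssim n^{-\eta/2}$, because $\mathbb E_QG=0$;
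- standard deviation $\lesssim\beta\|h\|/\sqrt n+\beta\|h\|^2\sqrt{d/n}\lesssim n^{-\eta/2}$;
- centered summands $\lesssim\beta\|h\|\sqrt d/n+\beta\|h\|^2d/n\lesssim n^{-\eta}$.

With $\theta=n^{\eta/4}$, (F1) gives $\mathbb E_Qe^{\theta W}\le1+o(1)$. On the event in question, $W>1$ and $e^{-X}\le e^{y+W}$. By (9), the quantity to be bounded is at most

$$
\omega e^y\,\mathbb E_Q[e^W\mathbf 1_{W>1}]\le\omega e^{y+1-\theta}\,\mathbb E_Qe^{\theta W}\to0 .\qquad∎
$$

**Proof of Theorem 3.** Suppose first that $k\to\infty$.

*Step 1: the restricted problem.* Fix $y$ and work on the event $\max_iX_i>-y+\kappa+2$. By Lemma 8, its limiting probability tends to one as $y\to\infty$.

Let $(h,p)$ be a saddle point of the recentered problem that uses only the replicates in $I_y$. Optimality in $h$ gives

$$
h=-\Big(I+\sum_ip_iA_i\Big)^{-1}\sum_ip_iG_i . \tag{10}
$$

By (7) and Lemma 9, $\|h\|\lesssim\sqrt\tau$ with probability tending to one.

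Up to a term that does not depend on $i$, we have $\beta f_i(h)=X_i+W_i(h)$. Optimality in $p$ thus gives a level $\lambda$ such that, for $i\in I_y$,

$$
X_i+W_i(h)-2\beta\delta p_i\le\lambda,\quad\text{with equality if }p_i>0 . \tag{11}
$$

We claim that $W_i(h)=-2\beta\tau p_i+o_P(1)$, uniformly over $I_y$. If $d\ge n^{\eta/2}$, this follows from (7), (10), Lemma 9 and $\beta\tau=O(1)$. If $d<n^{\eta/2}$, then $|W_i(h)|$ and $\beta\tau$ are both $\lesssim td\le n^{-\eta/4}$.

Since $2\beta(\tau+\delta)\to\kappa$, condition (11) becomes

$$
\tilde X_i-\kappa p_i\le\lambda,\quad\text{with equality if }p_i>0, \tag{12}
$$

where $\max_{i\in I_y}|\tilde X_i-X_i|=o_P(1)$. For $\kappa>0$, this means $p_i=(\tilde X_i-\lambda)_+/\kappa$. For $\kappa=0$, it means that $p$ is supported on the largest $\tilde X_i$.

*Step 2: the other replicates are inactive.* By (12), $\lambda\ge\max_iX_i-\kappa-o_P(1)$, so $\lambda>-y+1$ outside an event of vanishing probability.

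Condition on $I_y$ and on the replicates in it. This fixes $h$. The other replicates are i.i.d. with law $P(\cdot\mid X\le-y)$, and $P(X\le-y)\to1$. By Lemma 10, with probability tending to one, all of them satisfy

$$
X_j+W_j(h)\le-y+1<\lambda .
$$

So $(h,p)$, with $p$ extended by zeros, is a saddle point of the full problem. Strong convexity gives $\hat u=u^\circ+h$. The strict inequality forces every optimal $\hat p$ to vanish outside $I_y$. Hence (10) and (12) hold for $\hat p$.

*Step 3: the limit law.* Let $\xi_1>\xi_2>\cdots$ be the points of the limiting Poisson process. The numbers $e^{-\xi_j}$ are the arrival times of a unit-rate Poisson process. Their successive ratios $e^{-\xi_j}/e^{-\xi_{j+1}}$ are independent $\mathrm{Beta}(j,1)$ variables. Hence the variables $E_j=j(\xi_j-\xi_{j+1})$ are i.i.d. standard exponentials.

If $\kappa=0$, exactly one point is active, since $\xi_1>\xi_2$. Let $\kappa>0$, and define $q_j=(\xi_j-\lambda)_+/\kappa$, with $\lambda$ chosen so that $\sum_jq_j=1$. Then $q_{j+1}>0$ exactly when

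$$
\sum_{i\le j}(\xi_i-\xi_{j+1})=E_1+\dots+E_j<\kappa .
$$

The number $N$ of positive weights is therefore $1+\mathrm{Poisson}(\kappa)$.

Put $D_j=E_j/\kappa$ for $j<N$ and $D_N=1-\sum_{j<N}D_j$. Given $N$, the vector $D$ is uniform on the simplex, and

$$
q_j=\sum_{i=j}^ND_i/i .
$$

This linear map is a bijection from the simplex onto its decreasingly ordered part, so it carries the uniform law to the uniform law. Thus $q$ has the law of $\Pi_\kappa$.

Almost surely, no $\xi_j$ equals $\lambda$ when $\kappa>0$, and there is no tie at the top when $\kappa=0$. So the solution of (12), including the size of its support, is almost surely continuous at the limiting configuration. Lemma 8 and the continuous mapping theorem prove (a), on letting $n\to\infty$ and then $y\to\infty$.

*Step 4: constant $k$, and part (b).* If $k$ is constant, (F4) shows that the $X_i$ converge to i.i.d. nondegenerate normal variables. For large $y$, the set $I_y$ then contains every replicate with probability close to one. When $\kappa=0$, the derivation of (12) applies to the full problem. The limit has no ties, so one replicate is active.

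Finally, $u_i=u^\circ-(I+A_i)^{-1}G_i$. Comparing this with (10) and using (7) gives $\|\hat u-\sum_i\hat p_iu_i\|\lesssim n^{-\eta/4}\sqrt\tau$ on the events above. This proves (b). ∎

**Proof of Theorem 4.** Write $\hat h=\hat u-u^\circ$, and first let $d\ge n^\eta$.

Suppose that $k$ is constant or $\kappa<\infty$. As shown above, $\hat p$ is supported on $I_y$ with probability arbitrarily close to one when $y$ is large. By (7), (10) and Lemma 9,

$$
M_n=\|\hat p\|^2+o_P(1),\qquad e^T\hat h=o_P(\sqrt\tau) \tag{13}
$$

for any nonrandom unit vectors $e$. Theorem 3 and the inequality $\|\hat p\|^2\ge1/k$ give (b) in these cases.

Next let $k\to\infty$, with $\kappa$ arbitrary. Put

$$
F(h)=\max_p\Big\{\sum_ip_if_i(h)-\delta\|p\|^2\Big\},
$$

and let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values. Fix $m$ and take $p$ uniform on the top $m$ replicates. Lemmas 8 and 9 give

$$
Y_{(m)}-\frac{\tau+\delta}{m}-o_P(\tau)\le F(\hat h)\le F(0)\le Y_{(1)}, \tag{14}
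$$

and $Y_{(1)}-Y_{(m)}=O_P(1/\beta)$.

If $\kappa=\infty$, then (3) implies $\beta\delta=O(1)$ and $\beta\tau\to\infty$. By strong convexity and (14),

$$
(1-o(1))\|\hat h\|^2\le F(0)-F(\hat h)\le\tau/m+o_P(\tau).
$$

Since $m$ is arbitrary, $M_n\to0$ in probability, and the second claim in (13) holds here too. Because $S_\kappa>0$ for finite $\kappa$, this completes (b).

For (a), expand $\|\hat h+u^\circ-u^*\|^2$. By (13), the cross term is $o_P(\sqrt\tau\,\|u^\circ-u^*\|)$, which is $o_P(\tau+\|u^\circ-u^*\|^2)$. If $\ell\le dn^{-\eta}$, then $\|u^\circ\|^2\lesssim\ell/n$ gives $\|u^\circ\|^2=o(\tau)$. So $u^\circ$ may be replaced by $0$.

For (c), we have $U=1+\|u^\circ\|^2+F(\hat h)$. For fixed $j$,

$$
Y_{(j)}=\mathbb E_QY+\frac{O_P(1)-\log\omega}{\beta}=(1+o_P(1))\,\sigma\sqrt{2\ell}.
$$

Both $\|u^\circ\|^2$ and $\delta$ are $o(\sigma\sqrt\ell)$. Now apply (14) with $m$ arbitrarily large.

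For (d), we have $\beta\tau\to0$, so $\kappa<\infty$. By (7) and (10), $\sqrt n\,\hat h=-\sum_i\hat p_i\sqrt nG_i+o_P(1)$. By (12), the limiting weights depend only on the Poisson points. By Lemma 8, the limiting marks are independent of those points. Given the weights, their weighted sum is $N(0,S_\kappa\Gamma_\perp)$. ∎

**Proof of Lemma 1.** For weights $w$, intercept $b$ and covariance $C_i$, the Gaussian logistic loss depends only on $w^T\mu_0+b$, $w^T\mu_1+b$ and $w^TC_iw$. By strict convexity of the logistic loss, it is strictly increasing in the last quantity.

Any change of $w$ that preserves $w^T\mu$ can be offset by a change of $b$, so that both means stay fixed. An optimal $w$ must therefore minimize $\max_iw^TC_iw$ for its own value of $w^T\mu$.

If that value were zero, then $w=0$. But at $w=0$ with the best intercept, the derivative of the loss in the direction $\mu$ is $-\pi_0\pi_1\|\mu\|^2<0$, where $\pi_0,\pi_1$ are the priors. So $w^T\mu\ne0$, and the claim follows by homogeneity. ∎

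**Proof of Lemma 2.** (a) Each draw contributes an independent centered matrix of norm $O(1/n)$. The entries $\Xi_{ab}$, $a\le b$, are independent with variances $\Delta_{ab}^2=\Theta(1/n)$. For any vectors $w,w'$,

$$
\operatorname{Var}(w^T\Xi w')=\sum_{a<b}\Delta_{ab}^2(w_aw'_b+w_bw'_a)^2+\sum_a\Delta_{aa}^2(w_aw_a')^2=\Theta\big(\|w\|^2\|w'\|^2/n\big).
$$

The columns of $[v_0,B]$ are $\hat C$-orthonormal, so this matrix has singular values $\Theta(1)$. Hence $\sigma^2$, the eigenvalues of $\operatorname{Cov}g$, and $\operatorname{Var}(e^TAe')$ for unit vectors $e,e'$ are all $\Theta(1/n)$. Summing over an orthonormal basis gives $\tau=\Theta(d/n)$ and $\|\mathbb EA^2\|=O(d/n)$.

(b) Let $\tilde x_j=B^T(y_j,x_j)$. Then $\sum_j\tilde x_j\tilde x_j^T=nI$, $\sum_jr_j\tilde x_j=0$ and $\|\tilde x_j\|^2=nH_{jj}$. A draw of row $J$ contributes

$$
\tfrac1n\big(r_J^2-1,\ \ r_J\tilde x_J,\ \ \tilde x_J\tilde x_J^T-I\big)
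$$

to $(V,g,A)$. This gives the formulas for $\sigma^2$ and $\tau$ and the bounds on the summands. It also gives $\operatorname{Cov}g\preceq(\max_jr_j^2/n)I$ and $\mathbb EA^2\preceq(\max_jH_{jj})I$. ∎

**Proof of Theorem 5.** By equivariance, we may take $\Sigma=I$. Then $\theta^*=0$ and $R(\theta)=1+\|\theta\|^2$. Let $H$ be the projection onto the column space of the design.

*The parameters.* The joint law of the design and the response vector is invariant under rotations of $\mathbb R^n$. So the residual vector $r$ is uniform on the sphere of radius $\sqrt n$. Given $r$, the range of $H$ is a uniformly random $d$-dimensional subspace of $r^\perp$. In particular, $\max_jr_j^2=O_P(\log n)$ and $n\sigma^2\to2$ in probability.

Since $d/n\to0$, the sample second-moment matrix of $x$ tends to $I$ in operator norm. Hence $H_{jj}=(1+o_P(1))\|x_j\|^2/n$ uniformly in $j$, and $\max_jH_{jj}\lesssim d/n$ with probability tending to one.

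If $d\ge n^\eta$, all leverages are $(1+o_P(1))d/n$, so $\tau=(1+o_P(1))d/n$. If $d$ is fixed, the law of large numbers gives $n\operatorname{Cov}(V,g)\to\operatorname{diag}(2,I_d)$. In both cases,

$$
\kappa_n=(2+o_P(1))(d+n\delta)\sqrt{\ell/n}.
$$

By Lemma 2(b), Theorems 3 and 4 apply conditionally on the data, along subsequences on which these estimates hold almost surely.

*The center.* We show that $\|u^\circ\|^2=o_P(d/n)$. Let $Q_0$ maximize $\mathbb E_{Q'}L(0)$ over the KL ball. Then $\mathbb E_{Q_0}L(u^\circ)\le\mathbb E_{Q_0}L(0)$, which gives

$$
\|u^\circ\|\le(2+o(1))\|\mathbb E_{Q_0}g\| .
$$

Repeat the tilting argument of Lemma 7 with $V$ in place of $Y$. It shows that $Q_0$ draws rows independently, with probabilities $w_j=(1+o(1))/n$ that depend only on $r$. Put $\psi_j=(nw_j-1)r_j$. Since $\sum_jr_j\tilde x_j=0$, we have $\|\mathbb E_{Q_0}g\|^2=\|H\psi\|^2/n$. Finally,

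$$
\mathbb E\big[\|H\psi\|^2\mid r\big]\le\frac{d\,\|\psi\|^2}{n-1}=o_P(d).
$$

*Part (a).* Here $\kappa=0$. If $k\to\infty$, Theorem 4(d) gives $\sqrt n\,\hat u\Rightarrow N(0,I)$ conditionally on the data. If $k$ is constant, the same limit holds: the one active replicate is selected by the $V_i$, which are asymptotically independent of the $g_i$. The conditional limit does not depend on the data. Its covariance therefore adds to the covariance $I$ of least squares.

*Part (b).* The excess risk at $u$ is $(1+o_P(1))\|u-u^*\|^2$, uniformly in $u$. Also $\|u^*\|^2=\|Hy\|^2/(n\hat s^2)=(1+o_P(1))d/n$. By Theorem 4(a), the ratio in (6) equals $1+M_n+o_P(1)$. Now apply Theorem 4(b).

*Part (c).* Since $n\hat s^2\sim\chi^2_{n-d}$, we have $\hat s^2=1-d/n+O_P(n^{-1/2})$. Moreover, $n^{-1/2}=o(t)$ because $k\to\infty$. Theorem 4(c) and the preceding paragraph give

$$
\hat s^2U-R(\hat\theta_k)=2t-(2+M_n)\frac dn+o_P\Big(t+\frac dn\Big). \tag{15}
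$$

Along subsequences there are two cases.

- If $d/n=o(t)$, then (15) is positive with probability tending to one, since $M_n\le1+o_P(1)$.
- If $d/n\ge c_0t$ for some $c_0>0$, then $\kappa_n\ge(2c_0-o_P(1))\ell\to\infty$, so $M_n\to0$ in probability. Then (15) equals $2(t-d/n)+o_P(t+d/n)$.

The equation $t=d/n$ is the same as $\log k=d^2/n$, which proves the threshold. Adding $3\hat s^2\tau=(3+o_P(1))d/n$ makes the difference positive in both cases. ∎

**Proof of Corollary 6.** For $0<\alpha<2/3$, we have $\alpha+|1-2\alpha|<1$. So for small $\eta$, every $k$ with $\log k\le n^{|1-2\alpha|}$ lies in the range (3).

In that range, Theorem 5(b) shows that efficiency is equivalent to $k\to\infty$ together with $\log k\gg n^{1-2\alpha}$. Given $k\to\infty$, Theorem 5(c) shows that validity requires $\log k\ge(1-o(1))n^{2\alpha-1}$, and that it holds when $\log k\gg n^{2\alpha-1}$. Combining the two conditions proves the corollary. ∎
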